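# Strongly Interacting Random Mixtures of Generic Composition Asymptotically Saturate the Gibbs Phase Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many phases a mixture of many components forms is a basic question in the physics of intracellular organization. We answer it, to leading order in the number $M$ of species, for the mean-field model with independent Gaussian virial coefficients of non-positive mean and standard deviation $s$, self-interactions included. The amounts of the species are drawn independently from a bounded, piecewise continuous density with finite third moment. We prove that the equilibrium number of phases divided by $M$ tends to one below a temperature $T_c\propto s/\sqrt{\ln M}$ and to zero above it, provided $T/T_c$ stays away from one. The Gibbs bound is thus asymptotically attained throughout the scaling regime used in spinodal calculations. Below $T_c$, the density of a typical species in the phases that hold it is asymptotically fixed by its self-interaction and does not depend on its abundance.

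---

Biological fluids contain thousands of molecular species and divide into droplets of different composition [1,2]. At a given temperature, the Gibbs phase rule allows $M$ solutes and a solvent to form up to $M+1$ phases. It does not say how many actually appear.

Random interactions are the standard setting for this question. Sear and Cuesta [3] located the spinodal of an equimolar mixture, at interaction strengths of order $\sqrt M$. Thewes, Krüger and Sollich [4] treated arbitrary compositions and found that a few abundant species can take over the instability. They expected abundance to shape the final phases as well. Beyond linear stability, Jacobs and Frenkel [5] argued from extreme value statistics that phases rich in a few species appear already at strengths of order $\sqrt{\ln M}$. Shrinivas and Brenner [6] obtained a dynamical bound on the phase count far below that of Gibbs, and metastability was studied further in [7]. For equilibrium, Qiang, Luo and Zwicker [8] proposed a scaling law, supported by numerics, in which the count levels off at $M/2$ for strong disorder.

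These predictions for the phase count rest on linear stability, simulation or scaling arguments. The rigorous results we know of on random quadratic forms over the simplex [9,10] describe a single minimizer. Coexistence is harder, because the phases must together accommodate a prescribed amount of every species.

In this letter we determine the equilibrium phase count for the model of Ref. [4]. For large $M$ it passes from a vanishing fraction of the Gibbs bound to essentially all of it. Non-uniform composition is the main tool of the proof: we show that the phases are too rigid for substantially fewer than $M$ of them to reproduce $M$ independent amounts.

*Model and general results:* A phase is a vector $\boldsymbol\rho$ of non-negative densities, with solute density $\rho=\sum_{\alpha=1}^M\rho_\alpha\le1$ and solvent density $\rho_0=1-\rho$. Its free energy density is

$$f(\boldsymbol\rho)=\frac12\sum_{\alpha,\gamma=1}^M\rho_\alpha(-b+s\eta_{\alpha\gamma})\rho_\gamma+T\sum_{\alpha=0}^M\rho_\alpha\ln\rho_\alpha .\tag{1}$$

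The matrix $\eta$ is symmetric, with $\eta_{\alpha\alpha}=\kappa D_\alpha$. The variables $D_\alpha$ and $\eta_{\alpha\gamma}$, $\alpha<\gamma$, are independent standard Gaussians. Ref. [4] has $\kappa=1$.

The system contains an amount $y_\alpha$ of species $\alpha$ and an amount $y_0=M(1-\varphi)/\varphi$ of solvent. We assume the following throughout.

* The $y_\alpha$, $\alpha\ge1$, are independent of each other and of $\eta$. They have a fixed, bounded, piecewise continuous density $p$ on $(0,\infty)$, with mean one and finite third moment.
* The numbers $\kappa>0$ and $\varphi\in(0,1]$ are fixed. The overall solute density then tends to $\varphi$.
* The parameters $b\ge0$, $s>0$ and $T\ge0$ may depend on $M$.

A *state* is a finite family of phases $\boldsymbol\rho^k$ with volumes $v_k>0$ that obeys the lever rule

$$\sum_kv_k\rho^k_\alpha=y_\alpha,\qquad \alpha=0,\dots,M.\tag{2}$$

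An *equilibrium state* minimizes $\sum_kv_kf(\boldsymbol\rho^k)$, and we call the minimum $F(\boldsymbol y)$. Let $K$ be the smallest number of phases in an equilibrium state. Carathéodory's theorem gives the Gibbs bound $K\le M+1$.

For a finite probability vector $x$ define

$$G(x)=\sum_{j\ge2}x_j\big(x_1^2+\dots+x_{j-1}^2\big)^{1/2}.\tag{3}$$

Let $V$ be the supremum of $G$ over non-increasing probability vectors of any length. Then $0.275<V\le1/2$, the lower bound coming from $x=(0.37,0.37,0.165,0.06,0.035)$. Set

$$T_c=\sqrt2\,V s/\sqrt{\ln M}.\tag{4}$$

"With high probability" means with probability tending to one as $M\to\infty$.

**Theorem 1.**

*(a) If $\limsup T/T_c<1$, then $K/M\to1$ in probability. More precisely, for each $\omega>0$ there is $c>0$ such that, with high probability, every equilibrium state contains at least $(1-\omega)M$ phases, any two of which differ by at least $c$ in the density of some species.*

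*(b) If $\liminf T/T_c>1$, then $K/M\to0$ in probability.*

The phases in (a) can therefore be told apart at a resolution independent of $M$. The second result describes their composition.

**Theorem 2.** *There are non-increasing functions $\phi_M:\mathbb R\to[0,1]$, depending only on $M$ and $\kappa$, with the following property. Put $w_\alpha=\phi_M(D_\alpha)$. If $\limsup T/T_c<1$, then for large $M$*

$$\mathbb E\,\sup\ \frac1M\sum_k\sum_{\alpha\ge1}v_k\rho_\alpha^k\,\big|\rho_\alpha^k-w_\alpha\big|\le C\,\frac{(\ln\ln M)^{1/2}}{(\ln M)^{1/4}},\tag{5}$$

*where the supremum is over equilibrium states and $C$ is independent of $M$. Moreover, $\lim_{w\downarrow0}\limsup_{M\to\infty}\mathbb P(w_1<w)=0$.*

In words, a typical molecule of species $\alpha$ sits in a phase where that species has density close to $w_\alpha$. This density is of order one and does not depend on $\boldsymbol y$, $\varphi$, $b$ or $T$.

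The proofs are in the Supplemental Material. Below $T_c$ they have three steps.

First, we show that the mean free energy per species depends on the law of the amounts only at order $s\ln\ln M/\sqrt{\ln M}$. We build each phase one species at a time, in the manner of Derrida's generalized random energy model [11,12].

Second, self-interactions contribute at the larger order $s$. They therefore sort the species by density, which gives Theorem 2.

Third, a slightly changed composition leads to a nearly optimal state, and nearly optimal states offer few choices of phases. Here we use a Gaussian decomposition argument from the study of level sets [13,14]. The subspaces spanned by $(1-\omega)M$ such phases are then too few to pass close to a random composition.

*Example 1: Spinodal scaling.* Refs. [3,4] take $s=\sqrt M\,\tilde s$ with $\tilde s$ and $T$ fixed. Then $T_c\to\infty$, so Theorems 1(a) and 2 hold on both sides of the spinodal. Consider the Beta densities $p(y)\propto y^r(y_{\max}-y)^t$ with $r,t\ge0$. Ref. [4] finds that the demixing instability localizes on the most abundant species when $t>r+3$. Neither the limit of $K/M$ nor the densities $w_\alpha$ change across this line. Since Eq. (5) averages over molecules, it leaves room for $o(M)$ exceptional species.

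*Example 2: Uniform sampling of the phase diagram.* For $p(y)=e^{-y}$ and $\varphi=1$, the normalized composition is uniform on the simplex, as in Ref. [8]. Below $T_c$, the region with at least $(1-\omega)M$ phases then fills all but a vanishing fraction of the simplex, with high probability. A plateau of $K/M$ at $1/2$ for strong disorder thus does not survive the limit $M\to\infty$ for any $\kappa>0$. Ref. [8] itself uses $\kappa=0$, which our proof does not cover.

In summary, random interactions asymptotically saturate the Gibbs phase rule at generic compositions once $T$ is a fixed factor below $T_c$. Abundance decides how much volume a typical species occupies, while its self-interaction decides its density there. The convergence we prove is slow, so the results do not conflict with numerics on tens of components. Exactly equimolar compositions, the case $\kappa=0$ and the window $T/T_c\to1$ remain open.

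## Supplemental Material

### S1. Conventions

Rescale energies so that $s=1$, take $M$ large, and put

$$\ell=(2\ln M+30\ln\ln M)^{1/2},\qquad \Delta=\frac{\ln\ell}{\ell},\qquad\theta=\frac{T\ell}2,\qquad u_j=\frac{2\ln j}{\ell^2}.$$

Then $T/T_c=(1+o(1))\theta/V$. *Low temperature* means $\theta\le\theta_0$ for a fixed $\theta_0\in[V/2,V)$. Constants $c,C>0$ do not depend on $M$. We write $\eta_*=\max|\eta_{\alpha\gamma}|$.

The function $F$ is convex and homogeneous of degree one in $(y_0,\dots,y_M)$. We work with an arbitrary measurable choice of equilibrium state. By measurable selection, the conclusions then hold for the worst choice.

We use three standard Gaussian facts [15,16].

1. $\mathbb E\eta_*^2\le C\ell^2$, and the operator norm obeys $\|\eta\|\le C\sqrt M$ with high probability.
2. The expected maximum of $n\ge3$ independent standard Gaussians is at least $\sqrt{2\ln n}-C\ln\ln n/\sqrt{\ln n}$.
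3. (Sudakov) Let $\mathcal Q\subset\mathbb R^d$ be bounded, with Gaussian width $\Gamma=\mathbb E\sup_{Q\in\mathcal Q}\xi\cdot Q$, where $\xi$ is a standard Gaussian vector. Then $\mathcal Q$ is covered by at most $\exp(C\Gamma^2/R^2)$ Euclidean balls of radius $R$ centered in $\mathcal Q$.

### S2. A variational problem for one phase

For a sequence $x$ write

$$r_j=\Big(\sum_{i\le j}x_i^2\Big)^{1/2},\qquad r=\|x\|_2,\qquad a_j=x_jr_{j-1},\qquad m_j=1-\sum_{i\le j}x_i.$$

A *profile* consists of $\rho\in[0,1]$, a probability vector $x_1\ge\dots\ge x_M$, and numbers $z_2,\dots,z_M\ge0$ such that

$$\sum_{j=2}^n(z_j^2+u_j)\le n-1\quad\text{for all }n.\tag{S1}$$

Its *value* is

$$W=\rho\sum_{j\ge2}a_jz_j+\theta\bar u,\qquad\bar u=\sum_jx_ju_j\le1 .$$

Summation by parts shows that, for every non-increasing sequence $\lambda_j\ge0$,

$$\sum_{j\ge2}\lambda_j(z_j^2+u_j)\le\sum_{j\ge2}\lambda_j.\tag{S2}$$

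The choice $\lambda_j=\min(x_j,x_n)$ gives

$$\sum_{j>n}x_j(z_j^2+u_j)\le\sum_{j>n}x_j+nx_n.\tag{S3}$$

We first study a limiting problem, in which a mass $m$ may be spread over infinitely dilute species.

**Lemma 1.** *Consider infinite non-increasing sequences $x\ge0$ with $m=1-\sum x_j\ge0$, and sequences $z\ge0$ obeying (S1) with $u=0$. The function $\Psi=\sum a_jz_j+mr$ attains its maximum, which equals $V$. Every maximizer has $m=0$ and $r\ge2V$, and satisfies $a_j>a_{j+1}$ whenever $j\ge2$ and $x_j>0$.*

*Proof.* The domain is compact under coordinatewise convergence, and $r$ is continuous because $x_j\le1/j$. By (S3) and $2z_j\le1+z_j^2$,

$$\Psi\le\sum_{j\le n}a_jz_j+r(m_n+nx_n).$$

The right side is continuous, and it tends to $\Psi$ because $nx_n\to0$. So $\Psi$ is upper semicontinuous and has a maximum $V^*\ge V$. Fix a maximizer.

*The mass $m$ vanishes.* Otherwise take a small mass $t$ from $m$ and insert it into $x$ at its sorted position, with $z=1$. This preserves (S1) and decreases none of the old $a_j$. The new term equals $t(r-o(t))$, since $\sum_{x_j<t}x_j^2=o(t)$. The term $mr$ becomes $(m-t)\sqrt{r^2+t^2}$. The net gain is at least $mt^2/(2r)+o(t^2)>0$, a contradiction.

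*Optimality in $z$.* If $a_l>0$ then $z_l>0$. Otherwise we would gain by setting $z_l=t$ and multiplying the other entries by $\sqrt{1-t^2}$. For such $l$ put $\lambda_l=a_l/z_l$.

Moving weight from $z_l^2$ to $z_{l+1}^2$ is always allowed, so $\lambda_l\ge\lambda_{l+1}$. Equality holds if (S1) is slack at $n=l$. If it is tight there, then $z_l\ge1\ge z_{l+1}$, and hence $a_l\ge\lambda_l\ge\lambda_{l+1}\ge a_{l+1}$. Consequently, for $a_l>0$:

* $a_l\le a_{l+1}$ implies $\lambda_l=\lambda_{l+1}$;
* $a_l<a_{l+1}$ implies that (S1) is slack at $l$.

*Strict decrease.* Suppose $j\ge2$ is the first index with $0<a_j\le a_{j+1}$, and let $n>j$ be the first later index with $a_n>a_{n+1}$. Then $x_n>x_{n+1}$, and $z_l=a_l/\lambda$ for $j\le l\le n$ with a common $\lambda$. Put $i=j$ if $x_{j-1}>x_j$. Otherwise $j=2$ and $x_1=x_2$, and we put $i=1$.

Move a small mass $t$ from $x_n$ to $x_i$. The sequence stays sorted. The $a_l$ with $l<j$ are unchanged, and those with $l>n$ do not decrease. The quantity $R=r_n^2-x_i^2-x_n^2$ is unchanged, and initially $R\ge x_1^2\ge x_ix_n$. Since $\sum_{l\le n}a_l^2=\sum_{l<l'\le n}x_l^2x_{l'}^2$,

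$$A(t):=\sum_{l=j}^na_l^2=\text{const}+\big(R-(x_i+t)(x_n-t)\big)^2 .$$

If $x_i>x_n$, then $\sum_{l=j}^na_lz_l$ has derivative $A'(0)/(2\lambda)>0$ at fixed $z$.

If $x_i=x_n$, then $a_j<\dots<a_n$, so (S1) is slack at $j,\dots,n-1$. We may then keep $(z_j,\dots,z_n)$ proportional to $(a_j,\dots,a_n)$ and of constant norm. The sum $\sum_{l=j}^na_lz_l$ is then proportional to $\sqrt{A(t)}$, and $A(t)>A(0)$.

Both cases contradict maximality.

*The value and the norm.* Now (S2) with $\lambda_j=a_j$ gives $V^*\le\sum a_j$. Truncation and homogeneity give $\sum a_j\le V$. So $V^*=\sum a_j=V$.

Finally, removing the last mass $t$ from $x$ lowers $\sum a_j$ by at most $tr$. Hence $V-tr\le V(1-t)^2$, and $t\downarrow0$ gives $r\ge2V$. ∎

**Lemma 2.** *(i) For $\theta\le V$, all profiles satisfy $W\le V+o(1)$, uniformly.*

*(ii) At low temperature, for each $\omega>0$ there are $g>0$ and $J_0$ with the following property. For large $M$, every profile with $W\ge V-g$ has an index $J\le J_0$ such that*

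$$a_2\ge\dots\ge a_{J+1},\qquad m_J\le\omega,\qquad r_J\ge2\theta_0 .$$

*Proof.* Take a sequence of profiles with $M\to\infty$. Pass to a subsequence along which $\theta$, $W$ and all coordinates converge.

Put $t=\sum_{j>n}x_jz_j^2$, so that $t\le m_n+nx_n$. By Cauchy–Schwarz and (S3), the indices $j>n$ contribute at most $r\sqrt{m_nt}+\theta(m_n+nx_n-t)$ to $W$. Also $u_j\to0$ for each fixed $j$.

Let $M\to\infty$ and then $n\to\infty$. In terms of the limiting $x,z,m$, there is $\zeta\in[0,1]$ such that

$$\begin{aligned}\lim W&\le\sum a_jz_j+m\zeta r+\theta m(1-\zeta^2)\\&\le V(1-m+m\zeta)^2+\theta m(1-\zeta^2)\\&\le V-(V-\theta)m(1-\zeta^2).\end{aligned}$$

The second line uses Lemma 1 and the fact that $\Psi$ is homogeneous of degree two in $(x,m)$. The third uses convexity of the square. This proves (i).

If (ii) failed, there would be a sequence of counterexamples with $W\to V$, $J_0\to\infty$ and $M\to\infty$. The display then forces $m\zeta=m$, so the limit maximizes $\Psi$. By Lemma 1, the limit satisfies the required inequalities strictly for some $J$. So do the late members of the sequence, a contradiction. ∎

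Let $\pi_{\rho,x}=\sum_jx_j\delta_{\rho x_j}$, a probability measure on $[0,1]$. Let $d_2$ denote the quadratic Wasserstein distance.

**Lemma 3.** *At low temperature, one can assign to every profile a probability vector $x'$ with at most $\ell$ entries such that*

$$G(x')\ge W+c\,d_2(\pi_{\rho,x},\pi_{1,x'})^2-C\Delta/\ell .$$

*Proof.* Apply Lemma 2(ii) with $\omega=10^{-4}$, taking $g<(V-\theta_0)/2$. If $W<V-g$, use a fixed $x'$ with $G(x')\ge V-g/2$.

Otherwise let $n\ge J$ be the first index with $x_{n+1}<0.51m_n$ or $m_n\le1/\ell$. For $J\le l<n$ we have $m_{l+1}\le0.49m_l$ and

$$a_{l+2}\le0.49m_l(r_l+10^{-4})\le0.51m_lr_l\le a_{l+1}.$$

Thus $n\le C\ln\ell$ and $a_2\ge\dots\ge a_{n+1}$. Put $m=m_n$ and $x'=(x_1,\dots,x_n,2m/3,m/3)$. Then

$$G(x')\ge\sum_{j\le n}a_j+r_nm+\frac4{27}\,\frac{m^3}{2r_n+m}\ge\sum_{j\le n}a_j+r_nm+\frac{0.148\,m^3}{2r_n}.\tag{S4}$$

Let $W_1$ be the value of the profile with $\rho$ replaced by 1. The sequence given by $\lambda_j=a_j$ for $j\le n$ and $\lambda_j=r_nx_j$ for $j>n$ is non-increasing. Combine (S2) with $2a_jz_j\le a_j^2/\lambda_j+\lambda_jz_j^2$ and, for $j>n$, with $2\theta x_j\le\lambda_j$. This gives

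$$W_1\le\sum_{j\le n}a_j+r_nm+\frac{S}{2r_n}+u_n,\qquad S=\sum_{n<i<j}x_i^2x_j .\tag{S5}$$

We claim that $S\le0.1471m^3$ if $x_{n+1}<0.51m$. Normalize to $m=1$, and put $t=x_{n+1}$ and $h(t)=t^2(1-t)+(1-t)^3/6$. Since $1-6h(t)=t(3-9t+7t^2)\ge0$, induction on the length of the tail gives $S\le h(t)\le1/6$. On $[0.29,0.51]$ the function $h$ increases, and $h(0.51)<0.1471$. For $t\le0.29$, sortedness gives $S\le t/2\le0.145$. This proves the claim.

If instead $m\le1/\ell$, then $S\le m^3\le\ell^{-3}$. In both cases (S4) and (S5) give

$$G(x')\ge W_1+cm^3-C\Delta/\ell .$$

Also $W_1-W\ge c(1-\rho)$, because $\sum a_jz_j\ge V-g-\theta_0$. Matching the first $n$ atoms of the two measures shows that $d_2^2\le(1-\rho)^2+m^3$, which finishes the proof. ∎

### S3. Bounds on the free energy

In this section and the next, the $y_\alpha$ need only be independent, identically distributed, non-negative and independent of $\eta$, with mean one and bounded second moment. Their law may depend on $M$.

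Given a random state, define the average over solute molecules by

$$\langle O\rangle=\frac1M\,\mathbb E\sum_k\sum_{\alpha\ge1}v_k\rho^k_\alpha\,O(k,\alpha).$$

This is a probability measure. Put $X(k,\alpha)=\rho_\alpha^k$ and $D(k,\alpha)=D_\alpha$. By the lever rule, $D$ is standard Gaussian under $\langle\cdot\rangle$.

**Lemma 4.** *At any temperature, one can assign to each equilibrium phase with $\rho>0$ a profile $(\rho,x,z)$, where $x$ lists the mole fractions $\rho_\alpha/\rho$ in decreasing order, such that*

$$\frac{\mathbb EF}M+\frac b2\ge-\ell\langle W\rangle+\frac\kappa2\langle XD\rangle-C(1+\theta)\Delta .$$

*Proof.* Consider vectors $\tilde x$ with entries in the grid $\{(1+\ell^{-2})^{-i}:0\le i\le\ell^5\}$. Order the species as $\sigma_1,\sigma_2,\dots$ by decreasing entry, breaking ties by label, and index $\tilde x$ in this order. Call $\sigma_1$ the *root*. For each fixed vector, the variables

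$$Z_j=-\tilde r_{j-1}^{-1}\sum_{i<j}\tilde x_i\,\eta_{\sigma_i\sigma_j},\qquad j\ge2,$$

are independent standard Gaussians.

For a given root there are at most $(2\ell^5)^nM^{n-1}/(n-1)!$ choices of the first $n$ species and their entries. Chernoff's bound with parameter $(1-\ell^{-2})/2$ gives

$$\mathbb P\Big(\sum_{j=2}^nZ_j^2>(n-1)\ell^2-2\ln n!\Big)\le n!\,\big(C\ell^{-29}/M\big)^{n-1}.$$

Call a species *bad* if $z_j=|Z_j|/\ell$ violates (S1) for some vector with that root. Summing over $n$ shows that each species is bad with probability at most $\ell^{-10}$.

The same calculation shows that $\sum_{j=2}^nz_j^2\le9(n-1)$ for all vectors and all $n$, except on an event of probability at most $M^{-6}$. On that event we assign $z=0$ to all phases and bound their pair energies by $\eta_*$, at negligible expected cost.

Off that event, round the mole fractions of a phase up to the grid. Then $x_j\le\tilde x_j\le(1+\ell^{-2})x_j+M^{-10}$. Cauchy–Schwarz and summation by parts give $\sum a_jz_j\le3r\le3\sqrt{x_1}$. The pair energy of the rounded vector is $-\sum\tilde a_jZ_j$, so

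$$\sum_{\alpha<\gamma}\rho_\alpha\eta_{\alpha\gamma}\rho_\gamma\ge-\rho^2\ell\sum_ja_jz_j-C\rho\,(\eta_*\ell^{-2}+\ell^{-1}).$$

If the root is not bad, assign this $z$ to the phase. If it is bad, assign $z=0$. The root has mole fraction at least $x_1/2$, so by Cauchy–Schwarz the total error from bad roots is at most

$$3\ell\sum_{k:\ \text{bad root}}v_k\rho^k\sqrt{x^k_1}\le3\ell\Big(\sum_{\alpha\ge1}y_\alpha\Big)^{1/2}\Big(2\sum_{\alpha\ \text{bad}}y_\alpha\Big)^{1/2}.$$

Its expectation is $O(M\ell^{-4})$.

For the entropy, comparing $x$ with the probability vector proportional to $1/j$ gives

$$\sum_{\alpha\ge0}\rho_\alpha\ln\rho_\alpha\ge-\rho\sum_jx_j\ln j-\ln(1+\ln M)-\ln2,$$

and $T\ln j=\ell\theta u_j$. The mean interaction satisfies $-b\rho^2/2\ge-b\rho/2$. Multiply by the volumes, sum and take expectations. The diagonal of $\eta$ contributes exactly $M\kappa\langle XD\rangle/2$. ∎

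For a law $\pi$ on $[0,1]$, let $\phi_\pi$ be the non-increasing function that carries a standard Gaussian $D$ to $\pi$. Put $\mathcal C(\pi)=\mathbb E[D\phi_\pi(D)]$. Since $d_2(\pi,\pi')^2=\mathbb E(\phi_\pi(D)-\phi_{\pi'}(D))^2$, we have

$$|\mathcal C(\pi)-\mathcal C(\pi')|\le d_2(\pi,\pi').\tag{S6}$$

Any $X$ with law $\pi$, however it is coupled to $D$, satisfies

$$\mathbb E[XD]-\mathcal C(\pi)\ge\tfrac12\big(\mathbb E|X-\phi_\pi(D)|\big)^2.\tag{S7}$$

To see this, note that up to null sets $\{\phi_\pi(D)>t\}$ is an event $\{D<d_t\}$ with the same probability as $\{X>t\}$. Let $E_t$ be their symmetric difference. The left side of (S7) equals $\int_0^1\mathbb E[|D-d_t|\,1_{E_t}]\,dt$. The density of $|D-d_t|$ is at most one, so the integrand is at least $\mathbb P(E_t)^2/2$. Jensen's inequality gives (S7).

For a law $\Lambda$ on probability vectors with at most $\ell$ entries, put

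$$\pi_\Lambda=\mathbb E_\Lambda\,\pi_{1,x},\qquad\mathcal J(\Lambda)=-\ell\,\mathbb E_\Lambda G+\frac\kappa2\,\mathcal C(\pi_\Lambda),\qquad\mathcal E=\inf_\Lambda\mathcal J(\Lambda).$$

The number $\mathcal E$ depends only on $M$ and $\kappa$.

**Lemma 5.** *At any temperature, $\mathbb EF/M+b/2\le\mathcal E+C\Delta$.*

*Proof.* Let $F_0$ be the minimal free energy for $b=T=0$ without solvent. Putting the solvent in its own phase gives $F\le F_0-\frac b2\sum_{\alpha\ge1}y_\alpha$.

The function $F_0$ is sublinear. It is also $\frac32\eta_*$-Lipschitz in the 1-norm. Indeed, this holds for the energy $\boldsymbol n^{\mathsf T}\eta\boldsymbol n/(2\|\boldsymbol n\|_1)$ of a phase with amounts $\boldsymbol n$, and each species can be rescaled in all phases at once.

*Reduction to equal amounts.* Sublinearity gives $F_0(\boldsymbol y)\le\int_0^\infty F_0(1_{\{y>t\}})\,dt$. By Cauchy–Schwarz, the levels $t$ with fewer than $M\ell^{-4}$ species carry expected mass $O(M\ell^{-2})$. For these we use pure phases, whose mean energy is zero. Since $|\mathcal J|\le C\ell$, it suffices to prove

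$$\mathbb EF_0\le N\big(\mathcal J(\Lambda)+C\Delta\big)$$

for every $\Lambda$ and for $N\ge M\ell^{-4}$ species of unit amount.

*Reduction to finitely many vectors.* Delete entries below $\ell^{-4}$ from the vectors and renormalize. This changes $G$ by $O(\ell^{-3})$ and moves $\pi_\Lambda$ by $O(\ell^{-3/2})$ in $d_2$.

Then replace $\Lambda$ by the empirical law of $R=\lceil\ell^4\rceil$ independent samples. The mean of $G$ is preserved. The mean of $d_2^2$ is at most $R^{-1/2}$, because on $[0,1]$ it is bounded by the $L^1$ distance between distribution functions.

By (S6), at a cost $O(1/\ell)$ we may thus take $\Lambda$ uniform on vectors $x^1,\dots,x^R$ whose entries are at least $\ell^{-4}$.

*Construction.* Divide the real line into intervals $I_{tj}$ of Gaussian measure $x^t_j/R$, with larger entries further to the left. Let $P_{tj}$ be the set of species with $D_\alpha\in I_{tj}$. For these species $\phi_{\pi_\Lambda}(D_\alpha)=x_j^t$.

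By Chebyshev's inequality, outside an event of probability at most $M^{-1/4}$,

$$|P_{tj}|=(1+O(M^{-1/3}))Nx_j^t/R\ge M\ell^{-13}\quad\text{for all }t,j.$$

On the exceptional event use pure phases, at negligible cost. Otherwise condition on the $D_\alpha$, fix $t$, and drop it from the notation.

Choose $\sigma_1$ uniformly in $P_1$. For $j\ge2$, draw a uniform subset of $P_j$ of size $n_0=\lfloor M\ell^{-20}\rfloor$. Let $\sigma_j$ be the member $\gamma$ of this subset that minimizes $\sum_{i<j}x_i\eta_{\sigma_i\gamma}$.

Given the past, these fields are independent centered Gaussians of variance $r_{j-1}^2$. Hence $\sigma_j$ is uniform in $P_j$. By Fact 2, the phase with densities $\rho_{\sigma_j}=x_j$ has expected pair energy at most $-(\ell-C\Delta)G(x)$.

Give the phase belonging to each tuple $\sigma$ the volume $(N/R)\,\mathbb P(\sigma\mid\eta)$. A species $\alpha\in P_j$ is then used in the amount

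$$U_\alpha=(Nx_j/R)\,\mathbb P(\sigma_j=\alpha\mid\eta).$$

*The amounts are nearly right.* Let $c_j$ be the probability that two independent runs with the same $\eta$ choose the same species at step $j$. If they differ at all earlier steps, they consult disjoint entries of $\eta$, so their choices are independent. In any case, they can agree only if the first choice lies in the second subset. Therefore

$$|P_j|\,c_j\le1+n_0\sum_{i<j}c_i,$$

and induction gives $|P_j|c_j\le1+2\ell^{-6}$.

Since $c_j=\mathbb E\sum_\alpha\mathbb P(\sigma_j=\alpha\mid\eta)^2$, summing over all $t$ and $j$ yields $\mathbb E\sum_\alpha(U_\alpha-1)^2\le CN\ell^{-6}$. The diagonal energy $\frac\kappa2\sum U_\alpha\phi_{\pi_\Lambda}(D_\alpha)D_\alpha$ thus has mean $N\frac\kappa2\mathcal C(\pi_\Lambda)+O(N\ell^{-3})$. By the Lipschitz bound, changing the amounts from $U_\alpha$ to 1 costs $O(N\ell^{-2})$ in expectation. ∎

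### S4. Proof of Theorem 2

Work at low temperature. Let $\pi$ be the law of $X$ under $\langle\cdot\rangle$, so that $\pi=\langle\pi_{\rho,x}\rangle$. Let $\Lambda$ be the law of the vector $x'$ of Lemma 3, and put $d=d_2(\pi,\pi_\Lambda)$. Lemmas 3–5, convexity of $d_2^2$ and (S6) give

$$\mathcal E+C\Delta\ge\frac{\mathbb EF}M+\frac b2\ge\mathcal J(\Lambda)+c\ell d^2-\frac\kappa2d+\frac\kappa2\big(\langle XD\rangle-\mathcal C(\pi)\big)-C\Delta .$$

We have $\kappa d/2\le c\ell d^2/2+C/\ell$ and $\mathcal J(\Lambda)\ge\mathcal E$, and the last bracket is non-negative. It follows that

$$\Big|\frac{\mathbb EF}M+\frac b2-\mathcal E\Big|\le C\Delta.\tag{S8}$$

It also follows that $\mathcal J(\Lambda)-\mathcal E$, $\ell d^2$ and $\langle XD\rangle-\mathcal C(\pi)$ are all $O(\Delta)$. By (S7) and the bound on $d$,

$$\langle|X-\phi_{\pi_\Lambda}(D)|\rangle\le C\sqrt\Delta .$$

To remove the dependence on $\Lambda$, fix $\Lambda_0$, depending only on $M$ and $\kappa$, with $\mathcal J(\Lambda_0)\le\mathcal E+\Delta$. Define $\phi_M=\phi_{\pi_{\Lambda_0}}$. Let $X_1$ equal $\phi_{\pi_\Lambda}(D)$ or $\phi_M(D)$ according to a fair coin. Its law is $\pi_{\Lambda_1}$, where $\Lambda_1=(\Lambda+\Lambda_0)/2$, and

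$$\frac\kappa2\big(\mathbb E[X_1D]-\mathcal C(\pi_{\Lambda_1})\big)=\frac{\mathcal J(\Lambda)+\mathcal J(\Lambda_0)}2-\mathcal J(\Lambda_1)\le C\Delta .$$

By (S7), both $\phi_{\pi_\Lambda}(D)$ and $\phi_M(D)$ lie within $C\sqrt\Delta$ of $\phi_{\pi_{\Lambda_1}}(D)$ in $L^1$. Hence $\langle|X-\phi_M(D)|\rangle\le C\sqrt\Delta$, which is Eq. (5).

For the last assertion, fixed trial vectors give $\mathcal E\le-\ell V+o(\ell)$. By Lemmas 4 and 5, $\langle W\rangle\ge V-o(1)$. Together with Lemma 2(i), this shows that $W\to V$ in probability under $\langle\cdot\rangle$.

Raising $\rho$ to 1 increases $W$ by at least $(1-\rho)(W-\theta_0)$, so Lemma 2(i) also forces $\rho\to1$ in probability. Lemma 2(ii) now gives, for every $\omega,t>0$,

$$\limsup_{M\to\infty}\,\langle1_{X<t}\rangle\le\omega+2J_0t.$$

By Eq. (5), the same bound holds for $\limsup\mathbb P(\phi_M(D)<t/2)$. Let $t\downarrow0$ and then $\omega\downarrow0$. ∎

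### S5. Proof of Theorem 1(a)

Fix $\omega\in(0,1)$. By Theorem 2 and the law of large numbers, there is $w>0$ such that $\mathcal B=\{\alpha:w_\alpha\ge w\}$ has at least $(1-\omega/5)M$ elements with high probability.

Call a phase *sharp* if no $\alpha\in\mathcal B$ has $\rho_\alpha\in(w/3,2w/3)$. The *core* of a sharp phase is $S=\{\alpha\in\mathcal B:\rho_\alpha\ge2w/3\}$. It has at most $n=\lceil2/w\rceil$ elements. Sharp phases with different cores differ by at least $w/3$ in some density. It therefore suffices to show that, with high probability, at least $(1-\omega)M$ different cores occur.

**Step 1: The lever rule becomes linear.** Let $v_S$ be the total volume of the sharp phases with core $S$, and put $w^S_\alpha=w_\alpha1_{\alpha\in S}$. By Eq. (5), with high probability

$$\sum_{k,\alpha}v_k\rho_\alpha^k|\rho^k_\alpha-w_\alpha|\le M\ell^{-1/3}.$$

The phases that are not sharp then have total volume at most $9M\ell^{-1/3}/w^2$. In a sharp phase, $|\rho_\alpha-w_\alpha^S|\le(3/w)\rho_\alpha|\rho_\alpha-w_\alpha|$ for every $\alpha\in\mathcal B$. Hence

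$$\sum_{\alpha\in\mathcal B}\Big|y_\alpha-\sum_Sv_Sw_\alpha^S\Big|\le CM\ell^{-1/3}.\tag{S9}$$

**Step 2: Choice of a scale.** Put $A=2+10n/\omega$, $I=\lceil5n/\omega\rceil$, and $\delta_i=\ell^{-(4A)^{-i}}$ for $1\le i\le I$. The intervals $[\delta_i^A,\delta_i^{1/4})$ are disjoint, and $\delta_i^A\ge\ell^{-1/4}$. If fewer than $M$ cores occur, one of these intervals contains at most $M/I$ of the volumes $v_S$.

Since $I$ is fixed, we may treat each $\delta=\delta_i$ separately. Call a core *small*, *medium* or *large* according as $v_S$ lies below, in or above $[\delta^A,\delta^{1/4})$. We must show that the following event has vanishing probability:

$$\mathcal F:\quad\text{fewer than }(1-\omega)M\text{ cores occur, and at most }M/I\text{ are medium.}$$

**Step 3: Coarse graining the composition.** Choose $t>0$ with $\int_t^{1/t}p>1-\omega/5$. Consider the cells $[2j\delta,2(j+1)\delta)$ contained in $[t,1/t]$. If $y_\alpha$ lies in such a cell, declare $\alpha$ *free* with probability $(\inf_{\rm cell}p)/p(y_\alpha)$, independently for each species.

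Write $y_\alpha=\bar y_\alpha+\delta\zeta_\alpha$, where $\bar y_\alpha$ is the midpoint of the cell if $\alpha$ is free, and $\zeta_\alpha=0$ otherwise. Let $\mathcal G$ denote the data consisting of $\eta$, $\bar{\boldsymbol y}$ and the set of free species. Given $\mathcal G$, the $\zeta_\alpha$ of the free species are independent and uniform on $[-1,1]$.

The probability of being free is a lower Riemann sum of $p$. So with high probability the set $\mathcal A$ of free species in $\mathcal B$ has at least $(1-2\omega/5)M$ elements.

Both $\bar{\boldsymbol y}$ and $\bar{\boldsymbol y}+t\boldsymbol\zeta$ satisfy the hypotheses of Sec. S3. By convexity and (S8),

$$\mathbb EF(\boldsymbol y)-\mathbb EF(\bar{\boldsymbol y})\le\frac\delta t\big[\mathbb EF(\bar{\boldsymbol y}+t\boldsymbol\zeta)-\mathbb EF(\bar{\boldsymbol y})\big]\le CM\delta\Delta.\tag{S10}$$

The reflected composition $\boldsymbol y^*=\bar{\boldsymbol y}-\delta\boldsymbol\zeta$ has the same law as $\boldsymbol y$. Halve the volumes in our equilibrium state and in an equilibrium state for $\boldsymbol y^*$, and take the union. This *combined state* has composition $\bar{\boldsymbol y}$.

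Its excess free energy over $F(\bar{\boldsymbol y})$ is non-negative, and the mean of this excess is bounded by (S10). Put $g=\delta^{0.9}/\ell$. Since $\delta$ is a fixed negative power of $\ell$, we have $\delta\Delta=o(g)$. So the excess is at most $gM$ with high probability.

**Step 4: There are few nearly optimal states.** To a state associate the vector with entries $Q_{\alpha\gamma}=\sum_kv_k\rho_\alpha^k\rho_\gamma^k$, indexed by the pairs $1\le\alpha<\gamma\le M$. The off-diagonal entries of $\eta$ enter its free energy only through $\eta\cdot Q$.

Let $\mathcal Q$ be the set of vectors $Q$ of states with composition $\bar{\boldsymbol y}$ and free energy at most $F(\bar{\boldsymbol y})+gM$. It is determined by $\mathcal G$. Let $\Gamma$ be its Gaussian width.

Write $\Phi(\eta)$ for $F(\bar{\boldsymbol y})$ as a function of the off-diagonal entries, and let $\xi$ be an independent copy of these entries. For $h>0$,

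$$\mathbb E_\xi\Phi(\eta-h\xi)\le\Phi(\eta)+gM-h\Gamma,$$

$$\Phi\big(\sqrt{1+h^2}\,\eta\big)\ge\Phi(\eta)-h^2\eta_*\sum_{\alpha\ge1}\bar y_\alpha .$$

The first inequality uses the states defining $\mathcal Q$ as trial states. The second uses $\sum Q_{\alpha\gamma}\le\sum_{\alpha\ge1}\bar y_\alpha$.

The two left sides have the same expectation, so $\mathbb E\Gamma\le M(g/h+Ch\ell)$. Taking $h=\delta^{0.45}/\ell$ gives $\mathbb E\Gamma\le CM\delta^{0.45}$. Thus $\Gamma\le M\delta^{0.4}$ with high probability.

On this event, Sudakov's inequality covers $\mathcal Q$ by at most $e^M$ balls of radius $\delta^{0.3}\sqrt M$. Their centers lie in $\mathcal Q$ and can be chosen as functions of $\mathcal G$.

**Step 5: A center nearly determines the large cores.** With high probability the vector $\bar Q$ of the combined state lies in one of these balls. Call its center $Q^\circ$, and put $q=w^2\delta^{1/4}/9$. Join two species of $\mathcal A$ by an edge if $Q^\circ_{\alpha\gamma}\ge q$.

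Since $\sum_\gamma Q^\circ_{\alpha\gamma}\le\bar y_\alpha\le1/t$ for free $\alpha$, all degrees are at most $1/(tq)$. The graph therefore has at most $M\delta^{-n}$ cliques of size at most $n$.

Call a large core $S$ *lost* if $S\cap\mathcal A$ is not a clique. Every large core contributes at least $2q$ to $\bar Q$ at each of its pairs. If a non-adjacent pair lies in $j\ge1$ large cores, then $\bar Q-Q^\circ\ge qj$ at that pair. Summing squares shows that the number of lost cores is at most $M\delta^{0.6}/q^2=o(M)$.

**Step 6: Counting dimensions.** Suppose that $\mathcal F$ and all the high-probability events above occur. Dropping the small cores from (S9) leaves a total error of at most $2nM\delta^A$. Remove from $\mathcal A$:

* the $o(M)$ species whose individual error exceeds $\delta^{A-1}$;
* the $o(M)$ species in lost cores;
* the at most $\omega M/5$ species in medium cores.

The remaining set $\mathcal A'$ has at least $(1-4\omega/5)M$ elements. On $\mathcal A'$, the vector $\boldsymbol y$ lies within $\delta^{A-1}$, in the maximum norm, of the span of fewer than $(1-\omega)M$ vectors $\boldsymbol w^S$ indexed by cliques $S$.

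Consequently $(\zeta_\alpha)_{\alpha\in\mathcal A'}$ lies within $\beta=\delta^{A-2}$ of an affine subspace of codimension at least $\omega M/5$. Given $\mathcal G$, this subspace is specified by a center, a family of at most $M$ cliques, and the set $\mathcal A'$. The number of possibilities is at most

$$e^M\,(e\delta^{-n})^M\,2^M .$$

A uniform point of $[-1,1]^N$ lies within $\beta\le1$ of a fixed $d$-dimensional affine subspace with probability at most $18^N\beta^{N-d}$. Indeed, the part of the subspace in $[-2,2]^N$ has a $\beta$-net of size at most $(9/\beta)^d$, and each ball of radius $2\beta$ has probability at most $(2\beta)^N$.

Since $(A-2)\omega/5=2n$, a union bound conditional on $\mathcal G$ gives

$$\mathbb P(\mathcal F)\le C^M\delta^{-nM}\delta^{2nM}+o(1)\to0 .$$

Together with $K\le M+1$, this proves Theorem 1(a). ∎

### S6. Proof of Theorem 1(b)

Now $\theta\ge\theta_1$ for a fixed $\theta_1>V$. In particular $T\ge c/\ell$. Put $\beta=1/100$. Define the field in a phase by $\boldsymbol h=\eta\boldsymbol\rho/T$. Call the phase *weak* if $\|\boldsymbol h\|_\infty\le\beta\ln M$, and *strong* otherwise.

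**Step 1: Strong phases have total volume $o(M)$.** As a trial state, take pure solvent together with one phase containing all the solute. This gives

$$\mathbb EF/M+b/2\le T\big(\mathbb E[y_1\ln y_1]-\ln M\big)=-\ell\theta(1-o(1)).$$

By Lemma 4, $\langle W\rangle\ge\theta(1-o(1))$. Lemma 2(i), applied with $V$ in place of $\theta$, gives $W\le V+o(1)+(\theta-V)\bar u$. Hence $\langle1-\bar u\rangle\to0$, and with high probability

$$\sum_kv_k\rho^k(1-\bar u^k)=o(M).\tag{S11}$$

With high probability, for all $\alpha$ and $j$, the $j$th largest of the numbers $|\eta_{\alpha\gamma}|$ in row $\alpha$ is at most $C\sqrt{\ln(eM/j)}$. Indeed, for large $C$ each of these $M^2$ statements fails with probability at most $\binom Mj(j/eM)^{4j}\le M^{-3}$.

We have $\ln(eM/j)\le\ell^2(1-u_j)/2$. Rearrangement and Jensen's inequality therefore give, for every phase,

$$\|\boldsymbol h\|_\infty\le C\rho\sqrt{1-\bar u}\,\ln M.\tag{S12}$$

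So strong phases have $\rho(1-\bar u)\ge c$. By (S11) their total volume is $o(M)$.

**Step 2: There are at most three weak phases.** Let $\boldsymbol\mu$ be a subgradient of $F$ at $\boldsymbol y$, omitting the solvent coordinate if $\varphi=1$. Every equilibrium phase minimizes $f(\boldsymbol\rho)-\boldsymbol\mu\cdot\boldsymbol\rho$. Since $T>0$, it is an interior critical point. Thus $\rho_\alpha/\rho=q_\alpha(\boldsymbol h)$, where

$$q_\alpha(\boldsymbol h)=\frac{\nu_\alpha e^{-h_\alpha}}{Z(\boldsymbol h)},\qquad Z(\boldsymbol h)=\sum_{\alpha\ge1}\nu_\alpha e^{-h_\alpha},$$

and the probability vector $\nu_\alpha\propto e^{\mu_\alpha/T}$ is common to all phases. With $\Xi(\boldsymbol h)=\eta\,\boldsymbol q(\boldsymbol h)/T$, each phase satisfies $\boldsymbol h=\rho\,\Xi(\boldsymbol h)$.

In a weak phase, $M^{-2\beta}\le q_\alpha/\nu_\alpha\le M^{2\beta}$. By Step 1, weak phases hold an amount of solute of at least $M/2$. Hence $\nu_\alpha\le2M^{2\beta-1}y_\alpha$.

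The third moment assumption gives $\max_{\alpha\ge1}y_\alpha\le M^{1/3}$ and $\sum_{\alpha\ge1}y_\alpha^2\le CM$ with high probability. Together with Fact 1, this yields

$$\|\nu\|_\infty\le2M^{2\beta-2/3},\qquad\|\nu\|_2\le CM^{2\beta-1/2},\qquad\|\eta\|/T\le C\ell\sqrt M .$$

It follows that $\|\Xi(\boldsymbol h)\|_2\le M^{5\beta}$ in every weak phase. The field of such a phase thus lies in the convex set

$$\Omega=\{\boldsymbol h\in\mathbb C^M:\ \|\boldsymbol h\|_\infty\le3\beta\ln M,\ \|\boldsymbol h\|_2\le3M^{5\beta}\}.$$

On $\Omega$ we have $|Z-1|\le M^{3\beta}\|\nu\|_2\|\boldsymbol h\|_2=o(1)$. The Jacobian of $\boldsymbol q$ has norm at most $\|\boldsymbol q\|_\infty+\|\boldsymbol q\|_2^2\le CM^{5\beta-2/3}$. So $\Xi$ has Euclidean Lipschitz constant $O(\ell M^{5\beta-1/6})$ on $\Omega$, and $\Xi(\Omega)$ has diameter $o(1)$.

By (S11), some phase with $\rho>0$ has $1-\bar u=o(1)$. By (S12) it is weak, and $\|\Xi(\boldsymbol h)\|_\infty\le\beta\ln M$ there. Therefore, for every complex $\rho$ with $|\rho|\le2$, the map $\rho\,\Xi$ is a contraction of $\Omega$ into itself. Its fixed point $\boldsymbol h(\rho)$ is analytic for $|\rho|<2$, being a uniform limit of iterates.

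A weak phase is thus determined by its solute density $\rho$. If $\varphi=1$, then $\rho=1$ and there is only one. Otherwise the critical point equations also give

$$\ln\frac\rho{1-\rho}-\frac{b\rho}T-\ln Z(\boldsymbol h(\rho))=\text{const},$$

with the same constant for all weak phases. On $(0,1)$ the first term has third derivative at least 32. By Cauchy's estimates, the third derivative of $\ln Z(\boldsymbol h(\rho))$ is $o(1)$. Rolle's theorem leaves at most three solutions.

**Step 3: Few phases are tiny.** Fix $\omega>0$. We claim that there is $t>0$ such that, with high probability, some equilibrium state has at most $\omega M$ phases of volume below $t$.

Fix $\eta$, and let $n$ be the number of components present, either $M$ or $M+1$. Restrict the allowed phases to a lattice of mesh $1/N$ in the simplex. Triangulating the lower convex hull of $f$ on this lattice divides the orthant of amounts into simplicial cones. In each cone, the coordinates $v_1,\dots,v_n$ of $\boldsymbol y$ are the volumes of an optimal restricted state, and their sum is the total amount.

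Put $L=2(2M+y_0)$. In the region $\{v\ge0:\sum v_i\le L\}$, the fraction of points at which $j$ specified coordinates are at most $2t$ is at most $(2tn/L)^j\le(2t)^j$.

Now sum over cones and over sets of coordinates. The compositions of total amount at most $L$ that have at least $\omega M$ such coordinates form a set of Lebesgue measure at most

$$\frac{L^n}{n!}\,2^n(2t)^{\omega M}\le C^M(2t)^{\omega M}.$$

Let $E_N$ be the set of $(y_1,\dots,y_M)$ with sum at most $2M$ for which at least $\omega M$ of the $v_i$ are at most $t$. If $\varphi=1$, the bound applies to $E_N$ directly. If $\varphi<1$, the dilations of $\{y_0\}\times E_N$ by factors in $[1,2]$ lie in the set just estimated. They fill a measure at least $y_0$ times that of $E_N$, so the bound applies again.

Since $p$ is bounded, a small enough $t$ gives $\mathbb P(E_N)\le e^{-M}$ for every $N$ and $\eta$. By Fatou's lemma, with high probability $\boldsymbol y$ avoids $E_N$ for infinitely many $N$, and also $\sum_{\alpha\ge1}y_\alpha\le2M$.

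Along a further subsequence the $n$ phases and their volumes converge. By continuity of $f$, the limit is an equilibrium state, once zero volumes are discarded and equal phases merged. This proves the claim.

Applying Steps 1 and 2 to this state gives $K\le\omega M+o(M)/t+3$ with high probability. Since $\omega$ is arbitrary, $K/M\to0$ in probability. ∎
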